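# Which Conditional Random Fields Can Be Learned? Composite Likelihood Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the graph structures on which the parameters of discrete Conditional Random Fields can be PAC-learned in polynomial time. Assuming the circuit form of FPT ≠ W[1], a class of graphs is learnable if and only if its graphs can be partitioned into parts of bounded treewidth, each with a bounded number of outgoing edges. On every such class, composite likelihood is a polynomial-time learner. Its sample complexity is also optimal up to a constant factor in the exponent: if $\kappa$ is the least possible bound on outgoing edges and the entries of each pairwise factor differ by a ratio of at most $B$, then polynomial-time learning takes $B^{\Theta(\kappa)}$ samples, up to factors polynomial in the problem size. The upper bounds need no eigenvalue or mixing condition. The lower bounds use only worst-case assumptions and apply to improper learners. For binary variables we locate the boundary up to polylogarithmic treewidth. In particular, adding one vertex to a grid makes learning intractable unless NP ⊆ P/poly.

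## 1 Introduction

Conditional Random Fields (CRFs) [18] model output variables, given an input, by a product of factors on a graph. For *inference*, the role of the graph is settled: under standard assumptions, bounded treewidth is the only structural property that makes it tractable [9, 13, 21].

*Parameter learning* is tractable on more graphs. Maximum likelihood estimation (MLE) is efficient at bounded treewidth, whatever the degree. Maximum pseudolikelihood estimation (MPLE) [4] is efficient at bounded degree, whatever the treewidth. Bradley and Guestrin [6] studied maximum composite likelihood estimation (MCLE) [19], which contains both methods. They bounded its sample complexity in terms of Hessian eigenvalues. They also observed that high degree and strong factors hurt MPLE, and they proposed using low-treewidth components instead. Their work raises three questions. Which graphs have good components? How does one find them? When they do not exist, can another algorithm succeed?

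We answer all three. A component is good when it has small treewidth and *few edges leave it*. If every vertex lies in a good component, then a partition into good components can be found efficiently, and MCLE learns for every input distribution.

Our main result is the converse. If some vertex lies in no good component, then no polynomial-time algorithm learns. This holds even if only the field on that vertex is unknown, and even if the learner may leave the model family. Thus composite likelihood is *universal*: it learns on every class of graphs on which any efficient algorithm does.

## 2 Related Work

Abbeel et al. [1] gave polynomial-time learning for factor graphs of bounded degree, and [6] showed that their estimator is a form of MPLE. Later work learns models of bounded degree or bounded total interaction per variable [7, 15], or analyzes MPLE under functional inequalities [11, 16]. These are sufficient conditions. Without a limit on computation, learning in total variation needs none of them [12].

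Our characterization is a learning counterpart of the treewidth theorems of Grohe [13], Marx [21], and Chandrasekaran et al. [9]. Like [9, 13], we embed hard instances in grid minors. That alone cannot make learning hard, because grids are learnable. Our obstruction is a vertex with many edge-disjoint paths to disjoint grid minors.

Earlier hardness results concern learning from sufficient statistics alone [8, 23], fitting structured predictors [26], or learning to generate samples under cryptographic assumptions [24]. They do not classify graphs. Blanc et al. [5] derived tradeoffs between time and samples from worst-case hardness, for concept classes constructed for that purpose. The known barrier to such reductions [2] concerns reductions which generate their labeled examples efficiently. Ours receives solved instances as advice.

We borrow several tools. Lokshtanov and Marx [20] showed how to turn covers by sets with small boundary into partitions. Our upper bound uses the canonical parametrization of [1] and a standard Hellinger analysis of likelihood estimators (e.g., [30]). Our lower bound uses isolation [28], planar Ising encodings in the spirit of [3], and the minimax argument familiar from hard-core distributions [14].

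## 3 Learning CRF Parameters

Let $G=(V,E)$ be a simple graph on $N$ vertices, each carrying an output variable in $[q]=\{0,\dots,q-1\}$. A CRF on $G$ has the form

$$P_\theta(y|x)=\frac{1}{Z(x;\theta)}\prod_C\exp\left(\theta^T\phi_C(y_C,x)\right).\tag{1}$$

Here $C$ ranges over $F$ distinct cliques of $G$, and $\phi_C\in[-1,1]^r$. The CRF is *pairwise* if every $C$ is a vertex or an edge. An input $x$ is presented through its tables of rational feature values.

The learner knows $G$ and receives $n$ i.i.d. samples from $P(X)P_{\theta^*}(Y|X)$. The input distribution $P(X)$ is arbitrary, and $\theta^*\in[-\Lambda,\Lambda]^r$ for a known integer $\Lambda\ge1$. The target has known *strength* $B\ge2$: on every input in the support, the largest entry of each factor is at most $B$ times its smallest. The *size* $\sigma$ of the problem is $N+q+r+\Lambda$ plus the bit length of an input.

An *efficient learner* runs in time $\mathrm{poly}(\sigma,B,1/\epsilon,1/\delta)$ and outputs a circuit computing a rational score $f(x,y)$. With probability at least $1-\delta$, the model $Q(y|x)\propto e^{f(x,y)}$ must satisfy

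$$\mathbf E_{P(X)}\,\mathrm{TV}\left(P_{\theta^*}(\cdot|X),Q(\cdot|X)\right)\le\epsilon.$$

A parameter vector is one such output. The learner is never asked to normalize or sample from its model. Polynomial dependence on $B$ corresponds to the usual exponential dependence on interaction weights [15]. A learner has *sample exponent* $\alpha\ge 0$ if $n\le B^\alpha\,\mathrm{poly}(\sigma,1/\epsilon,1/\delta)$.

Given a partition $A_1,\dots,A_M$ of $V$ into *components*, the composite likelihood loss is

$$\ell_{CL}(\theta;x,y)=-\sum_{i=1}^M\log P_\theta(y_{A_i}|y_{\setminus A_i},x).\tag{2}$$

A factor is *crossing* if it meets more than one component. We minimize the total training loss over $\theta\in[-\Lambda,\Lambda]^r$, subject to linear constraints: on each training input, the logarithm of each crossing factor has range at most $\lceil\log B\rceil$. *MCLE* means any feasible point whose total loss is within $1$ of the optimum of this convex program.

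Our main lower bound uses the circuit form of FPT ≠ W[1].

**Hypothesis 3.1.** *There is no constant $c$ such that, for every fixed $h$, Boolean circuits of size $O(m^c)$ decide whether an $m$-vertex graph has an $h$-clique.*

## 4 Sample Complexity Bounds

This section states the main results. All proofs are in the appendix.

### 4.1 The Learnable Structures

Let $\partial A$ be the set of edges leaving $A\subseteq V$, and let tw denote treewidth. Define

$$\tau_k(G)=\max_{v\in V}\ \min\left\{\mathrm{tw}(G[A]) : v\in A,\ |\partial A|\le k\right\}.\tag{3}$$

Thus $\tau_0$ is the treewidth, and $\tau_k(G)=0$ if $G$ has maximum degree at most $k$. For a class $\mathcal G$ of graphs, let $\kappa(\mathcal G)$ be the least $k$ for which $\tau_k$ is bounded on $\mathcal G$, or $\infty$ if there is none.

**Theorem 4.1. (Universality of MCLE)** *Let $\mathcal G$ be any class of graphs, and let $\kappa=\kappa(\mathcal G)$.*

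*(a) If $\kappa<\infty$, then MCLE with efficiently computable components is an efficient learner for CRFs on $\mathcal G$. For pairwise CRFs it has sample exponent at most $c\kappa$, where $c$ is an absolute constant.*

*(b) Under Hypothesis 3.1, every efficient learner for pairwise CRFs on $\mathcal G$ has sample exponent at least $\lceil\kappa/2\rceil$. In particular, none exists if $\kappa=\infty$.*

No closure or computability property of $\mathcal G$ is required.

### 4.2 Upper Bound: MCLE

Write $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, so that $\mathrm{TV}\le H$.

**Theorem 4.2. (MCLE PAC bound)** *Suppose each of the $M$ components meets at most $\Delta$ crossing factors, each with at most $a$ variables. With probability at least $1-\delta$, the MCLE $\hat\theta$ satisfies*

$$\mathbf E_{P(X)}H^2\left(P_{\theta^*}(\cdot|X),P_{\hat\theta}(\cdot|X)\right)\le c\,B^{c_a\Delta}M^2\,\frac{r\log(3nrF\Lambda)+\log(1/\delta)}{n}.\tag{4}$$

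*Here $c$ is absolute and $c_a$ depends only on $a$. The excess log loss is at most $2+4rF\Lambda$ times this bound.*

Only the strength of crossing factors matters. A component may contain vertices of any degree. Taking $M=1$ and $\Delta=0$ shows that MLE has sample exponent $0$ on every graph. The lower bounds below are therefore purely computational.

### 4.3 Lower Bound: Any Efficient Learner

**Theorem 4.3. (Hardness)** *Suppose pairwise CRFs on $\mathcal G$ have an efficient learner with sample exponent $\alpha$. Let $k$ be an integer with $\lceil k/2\rceil>\alpha$.*

*(a) If $\tau_{k-1}$ is unbounded on $\mathcal G$, then Hypothesis 3.1 is false.*

*(b) There is a constant $c$ with the following property. If $m\ge2$ and some $N$-vertex graph in $\mathcal G$ has $\tau_{k-1}\ge m^c$, then a circuit of size $N^c$ decides satisfiability of $m$-gate circuits. This part only requires the learner to work for $q=2$.*

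The proof connects a vertex $v$ to $k$ regions of the graph. The input places two search problems in each region, numbered $0$ and $1$. A typical output solves one problem per region, and $Y_v$ follows the majority of the numbers chosen. The only unknown is whether the field on $v$ favors $0$ or $1$.

When all problems are solvable, the field determines which solutions tend to appear. We mix these inputs with *decoys*, in which each region has just one solvable problem, chosen to imitate the opposite field. To recognize a decoy, the learner must decide whether an unsolved problem has a solution. Alternatively, it can wait for $Y_v$ to disagree with half the regions, which takes about $B^{\lceil k/2\rceil}$ samples.

### 4.4 Binary Variables

For binary variables, components of logarithmic treewidth are still tractable, so the boundary moves slightly.

**Corollary 4.4. (Ising CRFs)** *Binary pairwise CRFs on $\mathcal G$ are efficiently learnable if $\tau_k(G)=O(\log N)$ on $\mathcal G$ for some fixed $k$. Conversely, suppose satisfiability of $m$-gate circuits requires circuits of size $2^{m^\gamma}$ for some $\gamma>0$ and all large $m$. Then these CRFs are efficiently learnable only if $\tau_k(G)\le\mathrm{polylog}(N)$ on $\mathcal G$ for some fixed $k$.*

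## 5 Canonical Parametrization with a Random Reference

MCLE controls conditional distributions, while Theorem 4.2 concerns the joint distribution. The canonical parametrization [1] rebuilds a joint distribution from conditionals near a reference assignment. For large components, a fixed reference may be exponentially unlikely, so the data say nothing about those conditionals. We instead draw the reference from the target. This happens only in the analysis.

**Theorem 5.1. (Conditionals control the joint)** *Let $P,Q$ be positive distributions with factors on the same cliques. Suppose each of $M$ components meets at most $\Delta$ crossing factors. Suppose each crossing factor has at most $a$ variables and strength at most $B\geq 2$ in both models. Then*

$$H^2(P,Q)\le B^{c_a\Delta}M\sum_{i=1}^M\eta_i^2,\qquad \eta_i^2=\mathbf E_P\,H^2\left(P(\cdot|Y_{\setminus A_i}),Q(\cdot|Y_{\setminus A_i})\right).\tag{5}$$

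For arbitrary $Q$, an inequality of this kind requires rapid mixing (cf. [16]). Eq. (5) holds at every temperature because $Q$ also factorizes.

## 6 Analysis of Graph Structures

We apply the bounds to the structures tested in [6] and to two combinations of them.

**Chains and stars.** These have $\kappa=0$. Neither diameter nor degree is an obstacle by itself.

**Grids.** Square grids have $\kappa=4$. Singletons give $\kappa\le4$. Conversely, let $A$ contain a central vertex of a large $m\times m$ grid, with $|\partial A|\le3$. One of the four straight paths from that vertex to the border is uncut. It meets an uncut row or column, so all uncut rows and columns lie in $A$. Hence $\mathrm{tw}(G[A])\ge m-3$. By Theorem 4.3(b), efficient learners have sample exponent at least $2$ on binary grids unless NP ⊆ P/poly.

**Grids of stars.** Attach any number of leaves to each grid vertex. Degree and treewidth are now both unbounded. Taking the stars as components gives $\kappa\le4$, so the class is learnable.

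**A grid with one extra vertex.** Join a new vertex $v$ to the first row of an $m\times m$ grid. The graph is still planar. If $v\in A$ and $|\partial A|\le k\le m-2$, then $A$ contains at least $m-k$ whole columns and $m-k$ whole rows. Hence $\tau_k\ge m-k$. By Theorem 4.3(b), binary pairwise CRFs on these graphs have no efficient learner unless NP ⊆ P/poly.

## 7 Structured Composite Likelihood

Two propositions connect $\tau_k$ to learning. The first constructs the components. It is the algorithm of [20], applied to treewidth.

**Proposition 7.1.** *Given $G$ and $k$, one can find in time $N^{O(k+1)}2^{O(\tau_k(G))}$ a partition of $V$ into sets $A_i$ with $|\partial A_i|\le k$, together with tree decompositions of the graphs $G[A_i]$ of width at most $2\tau_k(G)+1$.*

The second identifies the obstruction. A *model* of a graph in $G$ consists of disjoint connected subgraphs (*branch sets*), one per vertex, and one connecting edge of $G$ for each edge of that graph.

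**Proposition 7.2.** *There is an absolute constant $c_0$ such that the following holds for $k\ge1$ and $t\ge2$. If $\tau_{k-1}(G)\ge(2^kt)^{c_0}$, then $G$ contains*

- *a vertex $v$,*
- *vertex-disjoint models $W_1,\dots,W_k$ of the $t\times t$ grid in $G-v$, and*
- *$k$ edge-disjoint paths from $v$, the $j$th ending in a corner branch set of $W_j$.*

*Each path meets $\bigcup_jW_j$ only in its last vertex.*

These results add a second criterion to the advice of [6]. Low treewidth controls the running time of a component, and a small boundary controls its worst-case sample complexity.

## 8 Discussion

We characterized the graph classes on which discrete CRFs are efficiently learnable, and showed that composite likelihood learns all of them. For pairwise models, the same graph parameter determines the best sample exponent up to a constant factor.

Several questions remain. We do not know the exact exponent between $\lceil\kappa/2\rceil$ and $c\kappa$. Our hard instances have $B=\mathrm{poly}(Nq)$, that is, weights of logarithmic size, so the case of a fixed constant $B$ may have a different boundary. Finally, the decoys rely on varying inputs. Our upper bounds cover Markov random fields without inputs, but our lower bounds do not.

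## References

[1] P. Abbeel, D. Koller, and A.Y. Ng. Learning factor graphs in polynomial time and sample complexity. *JMLR*, 7, 2006.

[2] B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *FOCS*, 2008.

[3] F. Barahona. On the computational complexity of Ising spin glass models. *J. Phys. A*, 15, 1982.

[4] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24, 1975.

[5] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[6] J.K. Bradley and C. Guestrin. Sample complexity of composite likelihood. In *AISTATS*, 2012.

[7] G. Bresler. Efficiently learning Ising models on arbitrary graphs. In *STOC*, 2015.

[8] G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. In *NIPS*, 2014.

[9] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *UAI*, 2008.

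[10] C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM*, 63, 2016.

[11] C. Daskalakis, V. Kandiros, and R. Yao. Estimating Ising models in total variation distance. arXiv:2511.21008, 2025.

[12] L. Devroye, A. Mehrabian, and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.*, 14, 2020.

[13] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 54, 2007.

[14] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *FOCS*, 1995.

[15] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

[16] F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. In *ICLR*, 2023.

[17] T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In *FOCS*, 2021.

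[18] J. Lafferty, A. McCallum, and F. Pereira. Conditional random fields: Probabilistic models for segmenting and labeling sequence data. In *ICML*, 2001.

[19] B. Lindsay. Composite likelihood methods. *Contemporary Mathematics*, 80, 1988.

[20] D. Lokshtanov and D. Marx. Clustering with local restrictions. *Information and Computation*, 222, 2013.

[21] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[22] W.F. McColl. Planar crossovers. *IEEE Trans. Computers*, 30, 1981.

[23] A. Montanari. Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.*, 9, 2015.

[24] A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

[25] N. Robertson, P. Seymour, and R. Thomas. Quickly excluding a planar graph. *J. Combin. Theory B*, 62, 1994.

[26] D. Sontag, O. Meshi, T. Jaakkola, and A. Globerson. More data means less inference: A pseudo-max approach to structured learning. In *NIPS*, 2010.

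[27] R. Tamassia and I.G. Tollis. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.*, 1, 1986.

[28] L.G. Valiant and V.V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47, 1986.

[29] Y. Yang and A.R. Barron. An asymptotic property of model selection criteria. *IEEE Trans. Inform. Theory*, 44, 1998.

[30] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.

## 9 Appendix: Proofs

### 9.1 From Conditionals to the Joint Distribution

**Proof of Theorem 5.1:** If $\Delta=0$, both distributions are products over components, and $H^2$ is subadditive. So assume $\Delta\ge1$ and put $K=B^\Delta$. Write $\lesssim$ for inequality up to a power of $K$ whose exponent depends only on $a$. Since $K\ge\max(2,\Delta,\log K)$, this notation absorbs constants and powers of $\Delta$ and $\log K$. Let $z_i=y_{A_i}$.

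*Canonical factors.* Fix a reference assignment $\bar z$. For a set $S$ of components, define

$$g_S(z_S)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\log P(z_U,\bar z_{\setminus U}).\tag{6}$$

Möbius inversion gives $\log P=\sum_Sg_S$. A factor contributes to $g_S$ only if it meets every component in $S$. For nonempty $S$, a crossing factor contributes at most $2^a\log B$ in absolute value.

Let $\mathcal S$ consist of the sets $S$ with $|S|\ge2$ whose components all meet a common factor. Each $S\in\mathcal S$ has at most $a$ elements. Each $i$ lies in at most $2^a\Delta$ such sets, and

$$\sum_{S\in\mathcal S:\,i\in S}\|g_S\|_\infty\le4^a\log K.\tag{7}$$

Put $p_i=P(\cdot|\bar z_{\setminus i})$, which is proportional to $e^{g_{\{i\}}}$. Define $g'_S$ and $p'_i$ in the same way from $Q$. Then

$$P\propto\prod_ip_i\prod_{S\in\mathcal S}e^{g_S},\qquad Q\propto\prod_ip'_i\prod_{S\in\mathcal S}e^{g'_S}.\tag{8}$$

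*The factors are close on average.* Draw $\bar z\sim P$. By definition, $\mathbf E_{\bar z}H^2(p_i,p'_i)=\eta_i^2$. We claim that, for $i\in S\in\mathcal S$,

$$\mathbf E_{\bar z}\,\mathbf E_{z_S\sim\prod_{j\in S}p_j}(g_S-g'_S)^2\lesssim\eta_i^2.\tag{9}$$

Let $L_i(z)=\log\left(P(z_i|z_{\setminus i})/Q(z_i|z_{\setminus i})\right)$. Since $(1-e^{-u/2})^2\ge\min(1,u^2)/7$ for all real $u$,

$$\mathbf E_P\min(1,L_i^2)\le7\,\mathbf E_P(1-e^{-L_i/2})^2=7\eta_i^2.\tag{10}$$

Pairing $U$ with $U\cup\{i\}$ in Eq. (6) cancels the marginal probabilities of the coordinates other than $i$. Therefore

$$g_S-g'_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}L_i(z_U,\bar z_{\setminus U}).$$

By Eq. (7),

$$(g_S-g'_S)^2\lesssim\min\left(1,(g_S-g'_S)^2\right)\lesssim\sum_{U\subseteq S}\min\left(1,L_i(z_U,\bar z_{\setminus U})^2\right).$$

Let $\pi_j$ be the normalized product of the non-crossing factors in component $j$. For every $\bar z$, we have $p_j\le K\pi_j$ and $P(z_U|\bar z_{\setminus U})\ge K^{-|U|}\prod_{j\in U}\pi_j(z_j)$. So the law of $(z_U,\bar z_{\setminus U})$ is pointwise at most $K^{2a}P$. Eq. (10) now gives Eq. (9).

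*Replacing factors.* Pass from $P$ to $Q$ in Eq. (8) by replacing each $g_S$ in turn, and then each $p_i$. There are $\lesssim M$ steps. If a step changes the unnormalized weights from $w$ to $w'$, the normalized distributions satisfy

$$H^2\le4\,\frac{\sum_z(\sqrt{w(z)}-\sqrt{w'(z)})^2}{\sum_zw(z)}.\tag{11}$$

This is the Euclidean inequality $\big\|u/\|u\|-u'/\|u'\|\big\|\le2\|u-u'\|/\|u\|$.

At every step, Eq. (7) shows that the product of the interaction terms touching a given component varies by a ratio $\lesssim1$. When we replace $g_S$, the current marginal of $z_S$ is thus $\lesssim\prod_{j\in S}p_j$. So Eq. (11) is

$$\lesssim\mathbf E_{\prod p_j}\left(e^{(g'_S-g_S)/2}-1\right)^2\lesssim\mathbf E_{\prod p_j}(g_S-g'_S)^2.$$

When we replace $p_i$, the product of all other factors, summed over $z_{\setminus i}$, varies with $z_i$ by a ratio $\lesssim1$. So Eq. (11) is $\lesssim H^2(p_i,p'_i)$.

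The triangle and Cauchy–Schwarz inequalities give, for every $\bar z$,

$$H^2(P,Q)\lesssim M\Big(\sum_iH^2(p_i,p'_i)+\sum_{S\in\mathcal S}\mathbf E_{\prod p_j}(g_S-g'_S)^2\Big).$$

Average over $\bar z\sim P$ and apply Eq. (9). ■

### 9.2 Learning with MCLE

**Proof of Theorem 4.2:** Let $\Gamma(\theta)=\mathbf E_{P(X)}\sum_i\eta_i^2$, where $\eta_i$ compares $P_{\theta^*}(\cdot|X)$ with $P_\theta(\cdot|X)$. For one sample, the AM–GM inequality gives

$$\mathbf E\exp\left(\frac{\ell_{CL}(\theta^*)-\ell_{CL}(\theta)}{2M}\right)\le\frac1M\sum_i\mathbf E\sqrt{\frac{P_\theta(Y_{A_i}|Y_{\setminus A_i},X)}{P_{\theta^*}(Y_{A_i}|Y_{\setminus A_i},X)}}=1-\frac{\Gamma(\theta)}{2M}.$$

Consider two events for a fixed $\theta$.

1. Its total training loss exceeds that of $\theta^*$ by at most $2M$. By Markov's inequality, this has probability at most $\exp(1-n\Gamma(\theta)/2M)$.
2. Its crossing factors have strength at most $8B$ on all training inputs. This has probability at most $e^{-n\beta(\theta)}$, where $\beta(\theta)$ is the probability that a random input violates this bound.

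Take an $\ell_\infty$ net $\mathcal N$ of $[-\Lambda,\Lambda]^r$ with radius $1/(2nrF)$ and at most $(3nrF\Lambda)^r$ points. Put $T=\log(2e|\mathcal N|/\delta)$. With probability at least $1-\delta$, every net point for which both events occur has $\Gamma\le2MT/n$ and $\beta\le T/n$.

Let $\theta'$ be a net point nearest to $\hat\theta$. Moving from $\hat\theta$ to $\theta'$ changes every log probability, conditional or not, by at most $1/n$. It changes the range of each log factor by at most $1$. Since $\theta^*$ is feasible, both events occur for $\theta'$.

Apply Theorem 5.1 with strength $8B\le B^4$ on the inputs which satisfy that bound, and use $H^2\le2$ on the others. After renaming $c_a$,

$$\mathbf E_{P(X)}H^2(P_{\theta^*},P_{\theta'})\le\left(2B^{c_a\Delta}M^2+2\right)T/n.$$

Also $H^2(P_{\theta'},P_{\hat\theta})\le\mathrm{KL}(P_{\theta'}\|P_{\hat\theta})\le1/n$. This proves Eq. (4).

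For the log loss, use $\mathrm{KL}(P\|Q)\le(2+\log\max_y P(y)/Q(y))H^2(P,Q)$ [29]. The logarithm is at most $4rF\Lambda$. ■

**Proof of Proposition 7.1:** For each set of at most $k$ edges, list the connected components left after deleting it. Every listed set has at most $k$ outgoing edges. Every $v$ lies in a listed set of treewidth at most $\tau_k(G)$, as we see by deleting $\partial A$ for an optimal $A$ in Eq. (3).

The algorithm of [17] runs in time $2^{O(t)}\mathrm{poly}(N)$ and either finds a decomposition of width at most $2t+1$ or reports treewidth greater than $t$. Run it on the listed sets for $t=0,1,\dots$ until the decomposed sets cover $V$.

Following [20], we now remove overlaps. Cuts satisfy

$$|\partial(A\setminus A')|+|\partial(A'\setminus A)|\le|\partial A|+|\partial A'|.$$

So if two sets overlap, one can be replaced by its difference with the other while keeping at most $k$ outgoing edges. This preserves the cover and the width bound, and it reduces the total size of the sets. ■

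**Proof of Theorem 4.1(a):** Use Proposition 7.1 with $k=\kappa$. Conditioned on the other components, the factors in $A_i$ lie on cliques of $G[A_i]$. The junction tree algorithm therefore evaluates Eq. (2) and its gradient to any required precision, with overhead $q^{O(\tau_k(G)+1)}$ over polynomial time. The loss is convex and Lipschitz, and the feasible polytope contains a ball of radius $1/(2r)$ about $0$. So the ellipsoid method computes an MCLE in polynomial time.

A crossing clique which meets $A_i$ has at least $|C|-1$ edges in $\partial A_i$, and these edges determine it. Hence Theorem 4.2 applies with $a=k+1$ and $\Delta=2^k$. For pairwise CRFs it applies with $a=2$ and $\Delta=k$. Choose $n$ so that Eq. (4) is at most $\epsilon^2$. ■

### 9.3 Finding the Obstruction

We use the polynomial grid-minor theorem [10], combined with [25], in this form: for an absolute constant $c$, every planar graph on $p\ge2$ vertices is a minor of every graph of treewidth at least $p^c$. Recall that a minor of maximum degree three also occurs as a subdivision.

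**Proof of Proposition 7.2:** Choose $v$ attaining the maximum in the definition of $\tau_{k-1}(G)$.

*Pieces.* Form $\Pi_0$ from the $t\times t$ grid by replacing each vertex with a 6-cycle and attaching the grid edges, in cyclic order, at distinct cycle vertices. Its *roots* are two adjacent degree-two vertices of a corner cycle, on the outer face.

To form $\Pi_{i+1}$, draw four copies of $\Pi_i$ inside a 10-cycle. Join the roots of each copy, by two edges called *links*, to its own pair of consecutive cycle vertices. The last two cycle vertices are the new roots.

Each $\Pi_i$ is planar and 2-edge-connected, has maximum degree three, and has $O(4^it^2)$ vertices. A *piece of level $i$* is a subdivision of $\Pi_i$ in $G-v$. A piece of level $0$ is a grid model with its roots in a corner branch set.

*Splitting a piece.* Let $u,u'$ be vertices, possibly equal, of a piece of level $i\ge1$. Consider its four subpieces, each together with the interiors of its subdivided links. Two of these contain neither $u$ nor $u'$. Delete those two, and for each mark the cycle vertex at the end of one of its links.

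The remainder is 2-edge-connected. By Menger's theorem, it has edge-disjoint paths from $u,u'$ to the two marked vertices, in some order. Extend them along the links. We obtain edge-disjoint paths from $u,u'$ to roots of two disjoint pieces of level $i-1$. The paths meet those pieces only in their last vertices.

*A maximum packing.* Let $\mathcal F$ be a largest family of vertex-disjoint pieces of level $k+1$. We claim:

$$\text{if }v\in A\text{ and }|\partial A|<k,\text{ then }A\text{ meets at least }k\text{ members of }\mathcal F.\tag{12}$$

Indeed, $G[A]-v$ has treewidth at least $(2^kt)^{c_0}-1$. For large enough $c_0$, it contains $k$ disjoint pieces of level $k+1$. If fewer than $k$ members of $\mathcal F$ met $A$, exchanging them for these pieces would enlarge $\mathcal F$.

*Routing.* For $j=0,\dots,k$ we construct a family $\mathcal F_j$ of disjoint pieces and $j$ edge-disjoint paths from $v$, such that:

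- the paths end in distinct members of $\mathcal F_j$ and meet $\bigcup\mathcal F_j$ only in their last vertices;
- all levels are at least $k+1-j$;
- all but at most $j$ members of $\mathcal F$ belong to $\mathcal F_j$.

Start with $\mathcal F_0=\mathcal F$. Given stage $j<k$, orient the paths away from $v$. Let $A$ be the set reachable from $v$ by traversing unused edges in either direction and used edges backward. Every edge of $\partial A$ is used and points out of $A$, so $|\partial A|\le j$. By Eq. (12), $A$ meets a member of $\mathcal F_j$.

Augment the flow along such a path from $v$, stopped at its first vertex in $\bigcup\mathcal F_j$. No flow leaves any vertex of $\bigcup\mathcal F_j$. Decomposing the flow therefore gives $j+1$ edge-disjoint paths which meet $\bigcup\mathcal F_j$ only in their last vertices. Their endpoints are the old endpoints and the new one. If two end in the same piece, split that piece, extend the two paths, and replace the piece by the two subpieces. This completes stage $j+1$.

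At stage $k$ all levels are at least $1$. For each path, repeatedly split its piece with $u=u'$ and keep one extension, until the path ends at a root of a piece of level $0$. These pieces are the $W_j$. ■

### 9.4 Encoding Search Problems on Grids

A *promise problem* consists of disjoint sets $\mathsf Y,\mathsf N$ of strings of a common length, with a witness $w(u)$ for each $u\in\mathsf Y$. An *$(\ell,q)$-encoding*, with $\ell\ge2$, assigns to each pair $u_0,u_1\in\mathsf Y\cup\mathsf N$ a function

$$\Phi(z)=\sum_{ss'}c_{ss'}(z_s,z_{s'})-c_\emptyset$$

on $[q]$-labelings of the $\ell\times\ell$ grid. The sum is over grid edges, the costs $c_{ss'}$ lie in $\{0,\dots,C_0\}$, and $c_\emptyset$ is an integer. We require:

- $\Phi\ge0$, and its zeros consist of one labeling $z^b$ for each $b\in\{0,1\}$ with $u_b\in\mathsf Y$;
- $z^b$ has label $b$ at a fixed corner;
- circuits of size $\mathrm{poly}(\ell q)$ compute the costs and $c_\emptyset$ from $(u_0,u_1)$, and compute $z^b$ from $(u_0,u_1,b,w(u_b))$.

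The constant $C_0$ and the polynomial are absolute. Circuit size includes inputs.

**Lemma 9.1.** *(a) Let $\mathsf Y$ and $\mathsf N$ be the $h$-partite graphs, with $h\ge2$ and parts of size $m$, which have exactly one $h$-clique and no $h$-clique, respectively. This problem has an $(h+1,2m^2)$-encoding.*

*(b) Let $\mathsf Y$ and $\mathsf N$ be the circuits of size at most $m$ which have exactly one satisfying assignment and none, respectively. This problem has a $(\mathrm{poly}(m),2)$-encoding.*

**Proof:** (a) Index cells by $(i,j)\in\{0,\dots,h\}^2$ and use labels $(b,p,p')\in\{0,1\}\times[m]^2$. A label is admissible at $(i,j)$ if it meets these conditions:

- $p=0$ when $i=0$;
- $p=p'$ when $i=j$;
- vertex $p$ of part $i$ is adjacent in $u_b$ to vertex $p'$ of part $j$ when $1\le i<j$.

An edge has cost $0$ if both labels are admissible, agree on $b$, and agree on $p$ (within a row) or on $p'$ (within a column). Otherwise it has cost $1$. With $c_\emptyset=0$, zeros correspond bijectively to a choice of $b$ and a clique of $u_b$. Cell $(0,0)$ then has label $(b,0,0)$, which we name $b$.

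(b) Build a circuit which accepts $(b,w)$ exactly when $w$ is a satisfying assignment of $u_b$ padded with zeros. Using crossover gadgets [22], make it planar, with NAND gates and two-way splitters, so that every node has degree at most three. Give each wire a binary variable and add these penalties:

$$\begin{aligned}
\xi_1\xi_2+(3-2\xi_1-2\xi_2)(1-\xi_3)&\quad\text{for a gate }\xi_3=\mathrm{NAND}(\xi_1,\xi_2),\\
(\xi_1-\xi_2)^2+(\xi_1-\xi_3)^2&\quad\text{for a splitter},\\
1-\xi&\quad\text{for the output}.
\end{aligned}$$

Each penalty is a nonnegative integer and vanishes exactly when its constraint holds. The zeros of the sum thus correspond bijectively to accepted inputs.

The interaction graph is contained in the line graph of a planar graph of maximum degree three, so it is planar. A visibility representation [27] draws a planar graph with vertices as horizontal segments and edges as vertical segments. It has linear-size integer coordinates, is computable in polynomial time, and can place any chosen vertex on top. This gives a model of the interaction graph in a grid of side $\mathrm{poly}(m)$, with the branch set of input $b$ containing a corner. Enlarge the branch sets until they cover the grid.

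Place each quadratic monomial on an edge joining the corresponding branch sets. Place each linear monomial on an edge meeting its branch set. On every edge inside a branch set, charge a constant $C_1$ for disagreement. Choose $C_1$ larger than the total absolute coefficient of the monomials involving any one wire. Making a nonconstant branch set constant then strictly lowers the total. So the total is nonnegative and has exactly the required zeros. Each edge cost is bounded, and we make it nonnegative by adjusting $c_\emptyset$. ■

### 9.5 The Hard CRFs

Fix $k$ and $\alpha$ with $\lceil k/2\rceil>\alpha$. Choose an integer $J>4C_0$ so large that

$$D:=(J-4C_0)\lceil k/2\rceil\ge J\alpha+1.\tag{13}$$

Given an $(\ell,q)$-encoding, put $L=\max(D,\ell^2)$. Suppose $G$ contains the structure of Proposition 7.2 with $t=\ell L$, and let $U$ be its vertex set.

Divide each $W_j$ into an $\ell\times\ell$ array of *blocks*, each a model of the $L\times L$ grid. Orient the array so that the $j$th path ends in the block at the encoding's fixed corner. The edges of the paths and of the blocks are called *ties*. The $L$ model edges between two adjacent blocks are called *interface edges*.

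An input is a list $x=(u_{j,0},u_{j,1})_{j\le k}$ of instances. Let $\Phi_j$ encode its $j$th pair. A labeling $y$ of $U$ *breaks* a tie if the two ends have different labels. Each broken tie costs $J$. Each interface edge between blocks $s,s'$ of $W_j$ carries the cost $c_{ss'}$ of $\Phi_j$. The *energy* $\mathcal E(x,y)$ is the total cost minus $L$ times the sum of the $k$ offsets $c_\emptyset$.

Call a row or column of a block *intact* if it has no broken tie. The *anchor* of a block is a fixed vertex of its first intact row, or of its first row if none is intact. The anchors depend only on the set of broken ties. Their labels in $W_j$ form a labeling $\hat z_j$ of the $\ell\times\ell$ grid.

For $b\in\{0,1\}^k$ with all $u_{j,b_j}\in\mathsf Y$, let $z_j^{b_j}$ be the corresponding zero of $\Phi_j$, and define

$$\mathcal Y(x,b)=\left\{y:\ \mathcal E(x,y)<D,\ \ \hat z_j=z_j^{b_j}\text{ for all }j\right\}.$$

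**Lemma 9.2.** *Let $R=3^kN^2q^2$. The energy is a nonnegative integer, and the following hold.*

*(i) For each $i\ge1$, at most $R^i$ labelings have energy $i$.*

*(ii) The sets $\mathcal Y(x,b)$ partition the labelings of energy less than $D$. On $\mathcal Y(x,b)$, we have $y_v=b_j$ for more than half of the indices $j$.*

*(iii) $\mathcal Y(x,b)$ contains one labeling of energy zero if $b$ is constant, and none otherwise.*

*(iv) A circuit of size $(Nq)^{O(k)}$ lists $\mathcal Y(x,b)$, with energies, given $x$, $b$, and only the witnesses $w(u_{j,b_j})$. The implied constant may depend on $J$.*

**Proof:** Let $d$ be the number of broken ties, and let $d_s$ be the number in block $s$. If $d_s<L$, the block has an intact row and an intact column. Every row meets every column, so all intact rows and columns carry the anchor's label. At most $d_s$ rows and $d_s$ columns are not intact. Hence at most $4d_s$ interface edges have an end in this block whose label differs from the anchor's. This also holds if $d_s\ge L$, since the block has at most $4L$ interface edges. Replacing those labels by anchor labels gives

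$$\mathcal E(x,y)\ge(J-4C_0)\,d+L\sum_j\Phi_j(\hat z_j).\tag{14}$$

(i) At energy $i$, there are at most $i$ broken ties, giving at most $N^{2i}$ choices for this set. Each $\hat z_j$ is one of at most two zeros of $\Phi_j$, with at most $i/L$ exceptions. This gives at most $3^kq^{\ell^2i/L}\le3^kq^i$ choices for the anchor labels.

Every connected component of the graph of all ties contains an anchor. Deleting the broken ties therefore leaves at most $d$ connected components without an anchor. Their labels, with at most $q^i$ choices, determine $y$.

(ii) If $\mathcal E<D$, Eq. (14) gives $\Phi_j(\hat z_j)=0$ for all $j$, and $d<k/2$. The corner anchor of $W_j$ has label $b_j$. If $y_v\ne b_j$, a tie is broken on the $j$th path or in that corner block. These $k$ edge sets are disjoint, so this happens for fewer than $k/2$ indices.

(iii) By Eq. (14), energy zero requires that no tie be broken. This forces $b$ to be constant and determines $y$. That labeling has energy zero.

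(iv) Enumerate the sets of fewer than $k/2$ broken ties and the labels of the anchor-free components, as in (i). The witnesses give the anchor labels. Keep the distinct labelings which belong to $\mathcal Y(x,b)$. ■

Let $\lambda\ge2^{k+3}R$ be a power of two, to be chosen below. By Lemma 9.2(i),

$$\sum_{y:\,\mathcal E\ge1}\lambda^{-\mathcal E}\le2^{-k-2},\qquad\sum_{y:\,\mathcal E\ge D}\lambda^{-\mathcal E}\le2(R/\lambda)^D.\tag{15}$$

For $\omega\in\{0,1\}$, define the target

$$P_\omega(y|x)\propto\lambda^{-\mathcal E(x,y)}\,4^{\mathbf 1[y_v=\omega]},\tag{16}$$

with the variables outside $U$ independent and uniform.

This is a pairwise CRF on $G$ with $r=3$, strength $B=\lambda^J$, and $\Lambda=\lceil\log B\rceil$. The edge features are $(-\text{cost}/J,0,0)$, the feature at $v$ is $(0,\mathbf 1[y_v=0],\mathbf 1[y_v=1])$, and all other features vanish. The two parameter vectors are $(\log B,\log4,0)$ and $(\log B,0,\log4)$.

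### 9.6 From a Learner to a Circuit

**Lemma 9.3.** *Suppose pairwise CRFs on $\mathcal G$ have an efficient learner with sample exponent $\alpha<\lceil k/2\rceil$. There is a constant $c$, depending only on the learner, $\alpha$ and $k$, with the following property. If $G\in\mathcal G$ has $\tau_{k-1}(G)\ge\ell^c$ and $(\mathsf Y,\mathsf N)$ has an $(\ell,q)$-encoding, then a circuit of size $(Nq)^c$ separates $\mathsf Y$ from $\mathsf N$. The learner is used only on $G$ and with alphabet size $q$.*

**Proof:** Throughout, implied constants depend only on the learner, $\alpha$ and $k$. For large enough $c$, Proposition 7.2 supplies the structure used in Sec. 9.5. We may assume that $\mathsf Y$ and $\mathsf N$ are nonempty. Fix arbitrary distributions $\mu_{\mathsf Y}$ and $\mu_{\mathsf N}$ on them. We first build a small circuit which distinguishes these two distributions.

*Step 1: Generating examples.* A *trial in world $\omega$* runs as follows.

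1. Draw $\omega'\in\{0,1\}$ and $b\in\{0,1\}^k$ uniformly. Draw the *visible* instances $u_{j,b_j}$ independently from $\mu_{\mathsf Y}$.
2. Draw the *hidden* instances $u_{j,1-b_j}$ independently. Use $\mu_{\mathsf Y}$ if $\omega'=\omega$, giving a *genuine* input. Use $\mu_{\mathsf N}$ otherwise, giving a *decoy*.
3. Select each $y\in\mathcal Y(x,b)$ with probability $\frac18\lambda^{-\mathcal E(x,y)}4^{\mathbf 1[y_v=\omega']}$, and fail with the remaining probability. On success, label $V\setminus U$ uniformly and output the example.

By Eq. (15), the probabilities in the last step sum to at most $1$. *The world $\omega$ affects only the distribution of the hidden instances.*

Labelings of energy zero contribute exactly $\frac58 2^{-k}$ to the success probability $p$. By Eq. (15),

$$\tfrac58\,2^{-k}\le p\le\tfrac68\,2^{-k}.$$

Let $\pi_\omega$ be the law of $x$ given success, and let $\mu=\mu_{\mathsf Y}^{\otimes2k}$. A trial succeeds with a given genuine input $x$ with probability at least $\frac12\mu(x)\cdot\frac58 2^{-k}$. Hence

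$$\pi_\omega(x)\ge\tfrac5{12}\,\mu(x).\tag{17}$$

*Step 2: The examples nearly follow the target.* We claim that, given success and $x$, the label $y$ has law $P_\omega(\cdot|x)$ conditioned on $\mathcal E<D$.

If $x$ is genuine, then $\omega'=\omega$, and before the last step of the trial $b$ is uniform given $x$. The claim follows because the sets $\mathcal Y(x,b)$ partition the labelings of energy less than $D$.

If $x$ is a decoy, then it determines $b$, and $\mathcal Y(x,b)$ contains all labelings of energy less than $D$. On this set $y_v$ is constant, by Lemma 9.2(ii). Both $4^{\mathbf 1[y_v=\omega']}$ and $4^{\mathbf 1[y_v=\omega]}$ therefore cancel on normalization, and the claim follows again.

Let $\nu(x)$ be the probability that a trial draws $x$, and let $Z_<(x)=\sum_{\mathcal E<D}\lambda^{-\mathcal E}$. For $x$ in the support of $\pi_\omega$,

$$\pi_\omega(x)\le\frac{\nu(x)Z_<(x)}{2p}\le2^k\nu(x)Z_<(x),\qquad P_\omega(\mathcal E\ge D\,|\,x)\le\frac{8(R/\lambda)^D}{Z_<(x)}.$$

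Multiply and sum over $x$. A successful trial is within total variation $2^{k+3}(R/\lambda)^D$ of a true sample from $\pi_\omega(X)P_\omega(Y|X)$.

Set $\epsilon=1/100$ and $\delta=1/10$. By Eq. (13), the learner uses

$$n\le\lambda^{D-1}(Nq\log\lambda)^{O(1)}$$

samples. We can therefore choose $\lambda=(Nq)^{O(1)}$ such that $n\,2^{k+3}(R/\lambda)^D\le1/20$. The learner then runs in time $(Nq)^{O(1)}$. We enforce this time limit on all data.

*Step 3: Recovering the world.* Run $n'=2^{k+6}n$ trials and give the first $n$ successes to the learner. By Markov's inequality for the waiting time, there are too few successes with probability at most $1/32$; in that case guess $0$. Let $f$ be the returned score and $Q$ its model.

Draw a test input $x^*\sim\mu$. Let $y^0,y^1$ be its two labelings of energy zero, where $y^i_v=i$. Extend both by the same uniform labeling $\xi$ of $V\setminus U$. Guess $1$ if $f(x^*,y^1\xi)>f(x^*,y^0\xi)$, and guess $0$ otherwise.

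On $x^*$, the normalizer of Eq. (16) over labelings of $U$ is at most $6$. So

$$P_\omega(y^\omega|x^*)-P_\omega(y^{1-\omega}|x^*)\ge1/2.$$

A wrong guess implies $Q(y^{1-\omega}\xi|x^*)\ge Q(y^\omega\xi|x^*)$. Summing $|P_\omega-Q|$ over these pairs shows that the fraction of $\xi$ giving a wrong guess is at most $4\,\mathrm{TV}(P_\omega(\cdot|x^*),Q(\cdot|x^*))$.

If $Q$ is $\epsilon$-accurate under $\pi_\omega$, then Eq. (17) bounds the error probability by $4\cdot\frac{12}5\epsilon<\frac1{10}$. In either world, the total probability of a wrong guess is at most

$$\tfrac1{32}+\tfrac1{20}+\tfrac1{10}+\tfrac1{10}<\tfrac13.$$

*Step 4: Isolating one hidden instance.* The probabilities of guessing $1$ in the two worlds differ by at least $1/3$. All random choices other than the hidden instances have the same law in both worlds. Fix those choices so as to preserve this gap. Hardwire them into a circuit, together with the structure in $G$ and the witnesses of the visible and test instances.

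By Lemma 9.2(iv), no witness of a hidden instance is needed. The selection probabilities in a trial are multiples of $\lambda^{-D}/8$, so selection uses polynomially many fair bits, which we have also fixed. The guess is therefore computed from the $kn'$ hidden instances by a circuit of size at most $S=(Nq)^{O(1)}$. This bound does not depend on $\mu_{\mathsf Y}$ or $\mu_{\mathsf N}$.

The hidden instances are independent. Each has law $\mu_{\mathsf Y}$ in one world and $\mu_{\mathsf N}$ in the other. Switch their laws one at a time. Some switch changes the acceptance probability by at least $\gamma=1/(3kn')$. Fix the other hidden instances so as to preserve this change, and negate the output if needed. We obtain a circuit $C$ of size at most $S+1$ with

$$\mathbf E_{u\sim\mu_{\mathsf Y}}C(u)-\mathbf E_{u'\sim\mu_{\mathsf N}}C(u')\ge\gamma.\tag{18}$$

*Step 5: Passing to the worst case.* Consider the finite zero-sum game in which one player picks $(u,u')\in\mathsf Y\times\mathsf N$, the other picks a circuit $C$ of size at most $S+1$, and the payoff is $C(u)-C(u')$. The expected payoff depends only on the two marginals of the first player's strategy. By Eq. (18), the value is at least $\gamma$.

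The minimax theorem gives one distribution over circuits with $\mathbf E\,C(u)-\mathbf E\,C(u')\ge\gamma$ for all $u\in\mathsf Y$ and $u'\in\mathsf N$. Sample $O(|u|/\gamma^2)$ circuits from it, where $|u|$ is the instance length. By Hoeffding's inequality and a union bound, some such sample has average within $\gamma/3$ of its expectation on every instance. Thresholding this average separates $\mathsf Y$ from $\mathsf N$. Since $|u|\le\mathrm{poly}(\ell q)$ and $\ell\le N$, the resulting circuit has size $(Nq)^{O(1)}$. ■

**Proof of Theorem 4.3:** (a) Fix $h\ge2$, and choose $G\in\mathcal G$ with $\tau_{k-1}(G)\ge(h+1)^c$. Keep $G$ fixed as $m$ grows. Lemmas 9.1(a) and 9.3 give circuits of size $O_h(m^{2c})$ for the unique-clique promise problem, with $c$ independent of $h$.

It remains to remove the promise. Given an $m$-vertex graph, form the $h$-partite graph whose parts are copies of its vertex set, with adjacency inherited between distinct parts. Process the parts in order. For each, choose $i$ uniformly from $\{1,\dots,\lceil\log_2m\rceil+1\}$, keep each vertex with probability $2^{-i}$, and delete all edges at the other vertices.

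Suppose $s\ge1$ vertices of the current part lie in surviving $h$-cliques. When $i=\lceil\log_2s\rceil+1$, exactly one of them is kept with probability at least $1/8$. Thus a graph with a clique becomes an instance in $\mathsf Y$ with probability $\Omega_h(\log^{-h}m)$. A graph without one always becomes an instance in $\mathsf N$.

Take the OR of $O_h(m^2\log^hm)$ repetitions. By a union bound, one choice of the random bits works for all $m$-vertex graphs. This gives circuits of size $O_h(m^{2c+3})$ for every $h$, contradicting Hypothesis 3.1.

(b) Valiant and Vazirani [28] give a randomized polynomial-time map which preserves unsatisfiability and makes a satisfiable $m$-gate circuit uniquely satisfiable with probability $\Omega(1/m)$. Apply Lemmas 9.1(b) and 9.3 to its outputs, which have size $\mathrm{poly}(m)$. Repeat $\mathrm{poly}(m)$ times and fix the random bits as in (a). Since $m\le N$, enlarging $c$ gives the claim. ■

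**Proof of Theorem 4.1(b):** For $\kappa=0$ there is nothing to prove. For $1\le\kappa<\infty$, the parameter $\tau_{\kappa-1}$ is unbounded, so Theorem 4.3(a) with $k=\kappa$ excludes every $\alpha<\lceil\kappa/2\rceil$. For $\kappa=\infty$, it excludes every finite $\alpha$. Every efficient learner has a finite sample exponent, because its running time is polynomial. ■

**Proof of Corollary 4.4:** If $q=2$ and $\tau_k=O(\log N)$, every step in the proof of Theorem 4.1(a) still takes polynomial time. Conversely, given an efficient learner, choose $k$ as in Theorem 4.3 and put $m=\lfloor\tau_{k-1}(G)^{1/c}\rfloor$. Part (b) of that theorem gives $2^{m^\gamma}\le N^c$ whenever $m$ is large. Hence $\tau_{k-1}(G)\le\mathrm{polylog}(N)$ on $\mathcal G$. ■
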